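# On Input Turnpikes and the Goh Condition in Input-Affine Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When dynamics and cost are affine in the input, a strict dissipation inequality for the state yields a state turnpike but says little about the optimal inputs. We determine when the inputs have a turnpike too. We assume analytic data, a quadratic dissipation rate with a locally analytic storage function, an interior steady state, and strict complementarity. The $k$ inputs that are free at the steady state are assumed to be independent and to make the $n$-dimensional linearization controllable. An input-state turnpike that is uniform over all boundary conditions of bounded cost then exists if and only if the Goh matrix vanishes on the singular manifold near the steady state. This always holds for $k=1$ and $k=n$. The turnpike is then exponential, and it is exact if and only if $k=n$. For $2\le k\le n-1$ the input-state turnpike generically fails, even with a free terminal state. For an open set of initial states and all long horizons, the state approaches its turnpike exponentially, while the optimal input is saturated for all but a bounded time and has exponentially large total variation.

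**Keywords:** turnpike properties, dissipativity, converse turnpike results, singular optimal control, Goh condition

---

Solutions of long-horizon optimal control problems (OCPs) often spend most of their time near one steady state; see the surveys [2, 3]. Faulwasser, Korda, Jones and Bonvin [1] distinguish *state*, *input-state* and *exact* turnpikes. They derive the first from strict dissipativity with respect to the steady state, and the second from strict dissipativity with respect to the steady-state pair. Their chemical reactor example falls between the two cases. Its dissipation inequality is certified for the state only, and it cannot be strengthened pointwise to the input, because dynamics and cost are input-affine and one steady input is off its bounds. This raises a question: in such a problem, must the optimal inputs follow the state onto the turnpike?

The available results leave this open. The exponential turnpike theorem of [4] needs a Hamiltonian that is nondegenerate in the input. For singular problems, [5] shows that a turnpike is exact when the only singular arc is a steady state, and [6] proves a turnpike estimate along the singular arcs of a biological model. Linear-quadratic problems with semidefinite input weight are treated in [7] without input bounds, and linear port-Hamiltonian problems in [8], with a subspace as the turnpike.

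The Goh condition is a classical necessary condition on singular arcs with several inputs [9, 10], and generic systems have no nontrivial abnormal trajectories that satisfy it [11]. However, the turnpike itself is a constant singular arc that does satisfy it. These results therefore do not say how optimal inputs behave on the way to the turnpike.

The aim of this paper is to answer the question for nonlinear problems with measurable inputs, without assuming any bang-singular structure. Under Ass. 1–3 below, we give a necessary and sufficient bracket condition for an input-state turnpike that is uniform in the boundary conditions. We show that the free-endpoint OCP of [1] generically has no input-state turnpike when $2\le k\le n-1$. We also characterize exact turnpikes. The main tool is a strict dissipation inequality around every small singular arc that satisfies the Goh condition.

Section 1 introduces the setting. Section 2 collects implications of dissipativity, and Section 3 proves that the Goh condition is sufficient. Section 4 contains the converse results, and Section 5 gives examples.

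## 1 Preliminaries and Problem Statement

### 1.1 Input-Affine OCPs and Dissipativity

Consider the system $\dot x=f(x,u)$ with a compact state constraint set $\mathcal X\subset\mathbb R^n$ and a compact convex input set $\mathcal U$. The vector field $f$ and the cost $F$ are Lipschitz and affine in $u$. Let $\bar z=(0,\bar u)$ be a steady-state pair with $0\in\operatorname{int}\mathcal X$, and let $f$ and $F$ be real analytic near $x=0$.

A trajectory with a measurable input is *admissible* if it satisfies both constraints. As in [1], $\mathcal{OCP}_T(x_0)$ is the problem of minimizing $\int_0^TF(x,u)\,dt$ over admissible pairs with $x(0)=x_0$.

**Assumption 1 (Strict dissipativity in the state).** There are $c>0$ and a function $S$, of class $C^1$ near $\mathcal X$ and analytic near $0$, such that
$$
\ell(x,u):=F(x,u)-F(\bar z)-\nabla S(x)\cdot f(x,u)\ \ge\ c|x|^2\qquad\text{on }\mathcal X\times\mathcal U. \tag{1}
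$$

This is the certificate that [1] computes by sum-of-squares programming. The affine function $\ell(0,\cdot)$ is nonnegative on $\mathcal U$ and vanishes at $\bar u$. Its zero set is therefore a face $\mathcal U_0$ of $\mathcal U$. We call $k=\dim\mathcal U_0$ the number of *free inputs*.

Choose affine coordinates $v\in\mathcal V\subset\mathbb R^k$ on $\mathcal U_0$, with $v=0$ at $\bar u$. On this face write
$$
f(x,v)=f_0(x)+G(x)v,\quad G=(f_1,\dots,f_k),\qquad \ell(x,v)=\ell_0(x)+\sum_{i=1}^kv_i\ell_i(x).
$$
Set $A=Df_0(0)$ and $B=G(0)=(b_1,\dots,b_k)$.

**Assumption 2 (Regular steady state).**

1. Either $\mathcal U$ is a polytope or $\mathcal U_0=\mathcal U$.
2. Strict complementarity holds, i.e., $0\in\operatorname{int}\mathcal V$.
3. The matrix $B$ has rank $k$, and $(A,B)$ is controllable.

Fix $r>0$ such that $\mathcal V$ contains the ball of radius $2r$ about $0$. We call an input value *saturated* if it lies in $\mathcal U_0$ and $v\in\partial\mathcal V$. Saturated values are bounded away from $\bar u$.

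By (1), each $\ell_i$ vanishes at $0$ together with its gradient. The Hessians $Q_i=\nabla^2\ell_i(0)$ satisfy
$$
Q(v):=Q_0+\sum_iv_iQ_i\ \succeq\ 2cI\qquad\forall v\in\mathcal V. \tag{2}
$$

*Notational remarks:* $\mathcal B_\rho$ is the closed ball of radius $\rho$ about $0$. For a matrix $M$ of full column rank, $M^+=(M^\top M)^{-1}M^\top$. We put $\Pi=I-BB^+$. The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line. Unless indicated, these constants are independent of the horizon and of the small radii $\rho$.

### 1.2 Turnpike Properties

**Definition 1 (Turnpikes [1]).** A family of admissible pairs on intervals $[0,T]$ has an *input-state turnpike* at $\bar z$ if, for every $\varepsilon>0$, the measure of $\{t:|(x(t),u(t))-\bar z|>\varepsilon\}$ is bounded uniformly over the family. It has a *state turnpike* if this holds for $\{t:|x(t)|>\varepsilon\}$. A turnpike is *exact* if the bound also holds for $\varepsilon=0$.

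To treat all boundary conditions at once, we use the following notion.

**Definition 2 (Optimal arcs).** An admissible pair on $[a,b]$ is an *optimal arc* if it minimizes $\int_a^bF\,dt$, equivalently $\int_a^b\ell\,dt$, among admissible pairs with the same states at $a$ and $b$. For $K>0$, $\mathcal A_K$ denotes the family of optimal arcs on intervals $[0,T]$, $T>0$, with $\int_0^T\ell\,dt\le K$.

Restrictions of optimal arcs are optimal arcs. By Filippov's existence theorem, an optimal arc exists whenever its endpoints can be joined admissibly.

**Assumption 3 (Reachability).** The initial states range over a neighborhood $\mathcal X_0$ of $0$, all of whose points can be steered admissibly to $0$ within a common time.

Lemma 2 below shows that every small ball qualifies. Comparing with a trajectory that reaches $0$ and stays there shows that all solutions of $\mathcal{OCP}_T(x_0)$, with $x_0\in\mathcal X_0$ and $T>0$, belong to one family $\mathcal A_K$. **Ass. 1–3 are in force throughout.**

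### 1.3 The Singular Manifold and Goh Arcs

For $\omega=(x,p)$ near $0\in\mathbb R^{2n}$, let
$$
h_i=\ell_i(x)+p\cdot f_i(x)\quad(i=0,\dots,k),\qquad H(\omega,v)=h_0+\sum_{i=1}^kv_ih_i .
$$
Let $\vec h=(\nabla_ph,-\nabla_xh)$ be the Hamiltonian vector field of $h$, and let $\{h,h'\}$ be the derivative of $h'$ along $\vec h$. For $i,j=1,\dots,k$, define
$$
\sigma_i=h_i,\qquad \eta_i=\{h_0,h_i\},\qquad \Omega_{ij}=\{h_j,h_i\}.
$$
The skew-symmetric matrix $\Omega$ is the *Goh matrix*. The substitution $\lambda=p-\nabla S(x)$ preserves brackets and turns $H$ into $F-F(\bar z)+\lambda\cdot f$. Hence these functions can be computed from $f$ and $F$.

An *extremal* is a solution of $\dot\omega=\vec h_0+\sum_iv_i\vec h_i$ such that $v(t)$ minimizes $H(\omega(t),\cdot)$ over $\mathcal V$ almost everywhere. Along an extremal, $\dot\sigma=\eta+\Omega v$. Up to terms $O(|\omega|^2)$,
$$
\begin{gathered}
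\sigma=B^\top p,\qquad \eta=-B^\top(Q_0x+A^\top p),\\
\{h_i,h_j\}=b_i^\top Q_jx-b_j^\top Q_ix+p\cdot[f_i,f_j](0),
\end{gathered}\tag{3}
$$
where $[f_i,f_j]=Df_jf_i-Df_if_j$.

The matrix $B^\top Q_0B$ is invertible, which has two consequences near $0$. First, the *singular manifold*
$$
\Sigma=\{\sigma=0,\ \eta=0\}
$$
is a manifold of dimension $2(n-k)$. Second, the equation $\{h_0,\eta\}+\sum_jv_j\{h_j,\eta\}=0$ has a unique solution $v=v^s(\omega)$, which is analytic and vanishes at $0$. Define
$$
Z=\vec h_0+\sum_iv_i^s\,\vec h_i .
$$
On $\Sigma$ we have $Z\eta=0$ and $Z\sigma=\Omega v^s=O(|\omega|^2)$. Thus the orthogonal projection $Y$ of $Z$ onto the tangent spaces of $\Sigma$ satisfies $Y=Z+O(|\omega|^2)$. Let $\varphi_t$ be the flow of $Y$ on $\Sigma$.

**Definition 3 (Goh arcs).** Let $\mathcal N\subset\Sigma$ be the set on which $\sigma$, $\eta$, $\Omega$ and all their iterated derivatives along $Z$ vanish. A *Goh arc* is a trajectory $\hat\omega=(\hat x,\hat p)$ of $Z$ in $\mathcal N$, with the input $\hat v=v^s(\hat\omega)$.

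The set $\mathcal N$ is closed and contains the equilibrium $0$. By analyticity it is invariant under $Z$, and $Y=Z$ on $\mathcal N$. If $\Omega=0$ on $\Sigma$, then $Z$ is tangent to $\Sigma$, so $\mathcal N=\Sigma$.

For $\omega=(x,p)\in\Sigma$ and $\xi,\xi'\in\mathbb R^k$, put
$$
\iota(\omega,\xi)=x+G(x)\xi,\qquad \Psi_T(\omega,\xi,\xi')=\big(\iota(\omega,\xi),\ \iota(\varphi_T\omega,\xi')\big).
$$

**Lemma 1 (Coordinates for boundary data).**

1. For every $T>0$, the map $\Psi_T:\Sigma\times\mathbb R^{2k}\to\mathbb R^{2n}$ is a local diffeomorphism at $0$.
2. The equilibrium $0$ of $Y$ is hyperbolic. Its local stable manifold $W^s$ has dimension $n-k$, and $\iota:W^s\times\mathbb R^k\to\mathbb R^n$ is a local diffeomorphism at $0$.

*Proof.* Every solution of the linearization of $Y$ satisfies, for some $v(\cdot)$,
$$
\dot x=Ax+Bv,\qquad \dot p=-Q_0x-A^\top p,\qquad B^\top p=0. \tag{4}
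$$
Hence $\frac{d}{dt}(p\cdot x)=-x^\top Q_0x$. If $p\cdot x$ takes the same value at two times, possibly infinite, then $x=0$ between them. Controllability then gives $p=0$, so the solution is zero.

A vector in the kernel of $D\Psi_T(0)$ gives a solution with $x(0),x(T)\in\operatorname{im}B$. Then $p\cdot x=0$ at both ends, so the solution and $\xi,\xi'$ vanish. The dimensions agree, which proves Part 1.

The same observation excludes nonzero periodic or constant solutions, so $0$ is hyperbolic. It also excludes nonzero stable or unstable solutions with $x(0)\in\operatorname{im}B$. Both invariant subspaces therefore have dimension at most $n-k$, hence exactly $n-k$. Part 2 follows. ∎

### 1.4 Problem Statement

We study the relations between four statements.

**Statement 1 (Goh condition).** $\Omega=0$ on a neighborhood of $0$ in $\Sigma$.

**Statement 2.** For every $K$ there are $C,\gamma>0$ such that all arcs in $\mathcal A_K$ satisfy
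$$
|x(t)|+|u(t)-\bar u|\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big)\quad\text{for a.e. }t\in[0,T].
$$

**Statement 3.** For some $K>0$, the family $\mathcal A_K$ has an input-state turnpike at $\bar z$.

**Statement 4.** The solutions of $\mathcal{OCP}_T(x_0)$, with $x_0\in\mathcal X_0$ and $T>0$, have an input-state turnpike at $\bar z$.

Clearly, Stmt. 2 implies Stmts. 3 and 4. We prove the following.

- Stmt. 1 ⇒ Stmt. 2 (Thm. 2).
- Stmt. 3 ⇒ Stmt. 1 (Thm. 3), so Stmts. 1–3 are equivalent.
- Stmt. 4 ⇒ $\Omega=0$ on $W^s$ near $0$ (Thm. 4). This generically fails for $2\le k\le n-1$ (Cor. 2).
- The turnpike is exact if and only if $k=n$ (Thm. 5).

## 2 Implications of Dissipativity

We first show that, near a Goh arc, errors in the input directions are removed at cubic cost and all other errors at quadratic cost.

**Lemma 2 (Connections).** Let $\rho$ be small, and let $\hat\omega$ be a Goh arc in $\mathcal B_\rho$ on $[a,b]$, where $1\le b-a\le3$. Let
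$$
x_a=\iota(\hat\omega(a),\xi)+d,\qquad x_b=\iota(\hat\omega(b),\xi')+d',
$$
with $\delta=|\xi|+|\xi'|\le\rho$ and $\varepsilon=|d|+|d'|\le\rho$. Then an admissible pair with inputs in $\mathcal U_0$ joins $x_a$ to $x_b$ and satisfies
$$
\max|x-\hat x|\le C(\delta+\varepsilon),\qquad \int_a^b|x-\hat x|^2dt\le C(\delta^3+\varepsilon^2).
$$

*Proof.* Starting from $x_a$, apply $\hat v-r\xi/|\xi|$ for the time $|\xi|/r$. Likewise, apply $\hat v+r\xi'/|\xi'|$ backward from $x_b$ for the time $|\xi'|/r$. On these two layers $|x-\hat x|\le C(\delta+\varepsilon)$. At their inner ends $|x-\hat x|\le C(\delta^2+\varepsilon)$.

The remaining interval $[a',b']$ has length at least $1/2$. On it use the inputs $\hat v+B^\top e^{A^\top(b'-t)}w$ with $w\in\mathbb R^n$. Along $\hat x$, the derivative of the final state with respect to $w$ is the controllability Gramian of $(A,B)$ up to $O(\rho)$. The implicit function theorem gives $w=O(\delta^2+\varepsilon)$ that joins the two layers. Then $|x-\hat x|\le C(\delta^2+\varepsilon)$ on $[a',b']$, and both estimates follow. ∎

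Apply Lemma 2 with $\hat\omega\equiv0$ to steer to the origin, wait there, and leave again. Since $\ell\le C|x|^2$ near $0$ for inputs in $\mathcal U_0$, every optimal arc with $b-a\ge2$ and small endpoints satisfies
$$
\int_a^b\ell\,dt\le C\big(|x(a)|^2+|x(b)|^2\big). \tag{5}
$$
For restrictions of arcs in $\mathcal A_K$, the left side is at most $K$. Thus (5) holds for them without smallness, with $C$ depending on $K$.

Admissible trajectories are uniformly bounded and uniformly Lipschitz. Hence, for every unit interval $I$ and every $t\in I$,
$$
|x(t)|^3\le C\int_I|x|^2ds\le C\int_I\ell\,ds. \tag{6}
$$

The next theorem and lemma are of a known type, cf. [12, 13]. We prove them in the form needed here.

**Theorem 1 (Dissipativity ⇒ exponential state turnpike).** For every $K$ there are $C,\gamma>0$ such that all arcs in $\mathcal A_K$ satisfy
$$
|x(t)|\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad \int_s^{T-s}\ell\,dt\le Ce^{-3\gamma s}\quad(0\le s\le T/2).
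$$

*Proof.* We may assume $T\ge2$. Let $E(s)=\int_s^{T-s}\ell\,dt$. By (5) and (1), $E(s)\le-CE'(s)$ for a.e. $s\le T/2-1$. Since $E(0)\le K$ and $E$ is nonincreasing, the second estimate follows. The first then follows from (6). ∎

Combining this theorem with (5) gives, for $T\ge2\tau\ge4$,
$$
\int_0^{T-\tau}\ell\,dt\le C\big(|x(0)|^2+e^{-2\gamma\tau}\big). \tag{7}
$$

A *multiplier* of an arc is a nonzero pair $(\lambda_0,p(\cdot))$ with $\lambda_0\ge0$ such that, almost everywhere, $\dot p=-\nabla_x(\lambda_0\ell+p\cdot f)$ and
$$
(\lambda_0\ell+p\cdot f)(x,u)\le(\lambda_0\ell+p\cdot f)(x,u')\qquad\forall u'\in\mathcal U_0. \tag{8}
$$
For optimal arcs near $0$, Pontryagin's principle provides a multiplier for which (8) even holds for all $u'\in\mathcal U$.

**Lemma 3 (Small adjoints).** For every $\rho>0$ there is $\delta>0$ with the following property. If an optimal arc of duration at least $1$ has $\int\ell\,dt\le\delta$, then $u\in\mathcal U_0$ almost everywhere. Moreover, each of its multipliers can be scaled to $\lambda_0=1$, and then $(x,p)$ is an extremal in $\mathcal B_\rho$.

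*Proof.* Multipliers restrict to multipliers, so it suffices to consider the interval $[0,1]$. Take optimal arcs $(x_j,u_j)$ with $\int\ell\,dt\to0$, and multipliers scaled so that $\lambda_{0,j}+\max|p_j|=1$. By (6), $x_j\to0$ uniformly. Along a subsequence, $u_j\to u_\infty$ weakly-$*$, $p_j\to p$ uniformly, and $\lambda_{0,j}$ converges.

All expressions are affine in $u$, so we may pass to the limit in their integrated forms. We obtain $\ell(0,u_\infty)=0$ and $f(0,u_\infty)=0$. Since $B$ is injective, $u_\infty=\bar u$. The adjoint equation becomes $\dot p=-A^\top p$. Condition (8) becomes $p\cdot Bv'\ge0$ for all $v'\in\mathcal V$, so $B^\top p=0$. Controllability yields $p=0$, and thus $\lambda_{0,j}\to1$. This proves normality and smallness.

Finally, suppose that $\mathcal U$ is a polytope. Then $\ell(0,\cdot)$ is positive at every vertex outside $\mathcal U_0$. For small $(x,p)$, no such vertex minimizes $\ell+p\cdot f$, so all minimizers lie in $\mathcal U_0$. Pontryagin's multiplier therefore gives $u\in\mathcal U_0$ almost everywhere. ∎

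The next lemma extends strict dissipativity from the steady state to nearby Goh arcs. Its matrix identity $P\hat G=-\Gamma$ is familiar from second-order conditions for singular arcs [14].

**Lemma 4 (Dissipativity with respect to Goh arcs).** There is $\rho_0>0$ with the following property. For every Goh arc in $\mathcal B_{\rho_0}$ there are a function $\psi(t,x)$ with $\nabla_x\psi(t,\hat x)=\hat p$, and coordinates
$$
x=\hat x(t)+L(t)y,\qquad |L-I|\le\tfrac12,\qquad LB=G(\hat x),
$$
such that the transformed dynamics $\dot y=g(t,y,v)$ and the cost
$$
\hat\ell(t,y,v)=\ell(x,v)-\ell(\hat x,\hat v)+\partial_t\psi+\nabla_x\psi\cdot f(x,v)
$$
satisfy, for $|y|\le\rho_0$ and $v\in\mathcal V$,
$$
g(t,0,v)=B(v-\hat v(t)),\quad \tfrac c2|y|^2\le\hat\ell\le C|y|^2,\quad y\cdot\nabla_y\hat\ell\ge0,\quad|\partial_t\hat\ell|\le C|y|^2. \tag{9}
$$
The derivatives of $g$, $\hat\ell$ and $\hat v$ are bounded independently of the arc.

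*Proof.* Let $\hat G=G(\hat x)$ and $\Gamma=(\nabla_xh_1,\dots,\nabla_xh_k)(\hat\omega)$. Note that $\Gamma=O(\rho_0)$. The identity $\Omega(\hat\omega)=0$ says that $\hat G^\top\Gamma$ is symmetric. Therefore
$$
P=(\hat G^+)^\top\Gamma^\top\hat G\hat G^+-\Gamma\hat G^+-(\hat G^+)^\top\Gamma^\top
$$
is symmetric and satisfies $P\hat G=-\Gamma$. With $d=x-\hat x$, set
$$
\psi=\hat p\cdot d+\tfrac12d^\top Pd,\qquad L=I+(\hat G-B)B^+ .
$$
Then $g=L^{-1}\big(f(\hat x+Ly,v)-f(\hat x,\hat v)-\dot Ly\big)$, which gives the first claim in (9).

Since $\dot{\hat\omega}=Z(\hat\omega)$, all coefficients and their time derivatives are fixed smooth functions of $\hat\omega$. This gives the uniform bounds. It also shows that $P$, $\dot P$ and $L-I$ are $O(\rho_0)$. A direct computation yields
$$
\hat\ell=H(x,\hat p+Pd,v)-H(\hat\omega,\hat v)+(\dot{\hat p}-P\dot{\hat x})\cdot d+\tfrac12d^\top\dot Pd .
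$$
At $d=0$, its value is $\sigma(\hat\omega)\cdot(v-\hat v)=0$ and its gradient is $(\Gamma+P\hat G)(v-\hat v)=0$. Both identities hold for all $t$ and $v$, which gives the two upper bounds. Finally, (2) gives $\nabla_y^2\hat\ell=Q(v)+O(\rho_0)\succeq cI$, and the two lower bounds follow. ∎

## 3 Implications of the Goh Condition

**Theorem 2 (Goh condition ⇒ exponential input-state turnpike).** If Stmt. 1 holds, then Stmt. 2 holds. Moreover, for every $K$ there is $\tau$ such that, on $[\tau,T-\tau]$, every arc in $\mathcal A_K$ coincides locally with the state and input of a Goh arc.

*Proof.* *Step 1: capture in finite time.* Consider an optimal arc on $[a,a+3]$ with inputs in $\mathcal U_0$ and with $\rho:=\max|x|$ small. We show that on $[a+1,a+2]$ it coincides with a Goh arc of size $O(\rho)$.

By Lemma 1 and compactness, the maps $\Psi_\theta$, $1\le\theta\le3$, are uniformly bi-Lipschitz on a fixed neighborhood of $0$, and their images contain a fixed ball. We construct nested intervals $[a_j,b_j]\supset[a+1,a+2]$, starting with $[a_0,b_0]=[a,a+3]$. Given $[a_j,b_j]$, write
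$$
(x(a_j),x(b_j))=\Psi_{b_j-a_j}(\omega_j,\xi_j,\xi_j'),\qquad\delta_j=|\xi_j|+|\xi_j'| .
$$
Then $|\omega_j|+\delta_j\le C\rho$. By Stmt. 1, $t\mapsto\varphi_{t-a_j}\omega_j$ is a Goh arc. Let $\hat x_j$ be its state.

Compare the optimal arc with the connection from Lemma 2, taking $\varepsilon=0$. For pairs with the same endpoints, $\int\hat\ell\,dt$ and $\int\ell\,dt$ differ by the same constant. Optimality and (9) therefore give
$$
\int_{a_j}^{b_j}|x-\hat x_j|^2dt\le C\delta_j^3. \tag{10}
$$
If $\delta_j=0$, we are done. Otherwise, for a constant $M$ to be chosen, (10) provides times
$$
a_{j+1}\in[a_j,a_j+M\delta_j],\qquad b_{j+1}\in[b_j-M\delta_j,b_j]
$$
at which $|x-\hat x_j|\le C\delta_j/\sqrt M$. We also have
$$
\big(\hat x_j(a_{j+1}),\hat x_j(b_{j+1})\big)=\Psi_{b_{j+1}-a_{j+1}}\big(\varphi_{a_{j+1}-a_j}\omega_j,\,0,\,0\big).
$$
The Lipschitz bound for the inverse map thus yields $\delta_{j+1}\le C\delta_j/\sqrt M$.

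Fix $M$ so that $\delta_{j+1}\le\delta_j/2$. Each endpoint then moves by at most $2M\delta_0\le CM\rho$ in total. This is less than $1$ for small $\rho$, which justifies the induction. Along a subsequence $\omega_j$ converges, and (10) shows that $x$ equals the state of the limiting Goh arc on $[a+1,a+2]$. Since $G$ is injective, the inputs agree as well. In particular,
$$
|v(t)|\le C\max_{[a,a+3]}|x|\qquad\text{for a.e. }t\in[a+1,a+2]. \tag{11}
$$

*Step 2: the estimate.* By Thm. 1 and Lemma 3, there is $\tau$ such that Step 1 applies to every window of length $3$ in $[\tau-2,T-\tau+2]$. On $[\tau,T-\tau]$, Stmt. 2 now follows from (11) and Thm. 1. On the rest of $[0,T]$ it follows by enlarging $C$. ∎

**Corollary 1.** Stmts. 1–4 hold in each of the following cases:

1. $k=1$;
2. $k=n$;
3. the vector fields $\tilde f_i=(\ell_i,f_i)$, $i=1,\dots,k$, on the cost-state space span an involutive distribution near $0$.

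*Proof.* In the first case, $\Omega$ is a skew-symmetric scalar. In the second, $\Sigma=\{0\}$. In the third, $\{h_i,h_j\}=(1,p)\cdot[\tilde f_i,\tilde f_j]$ is a linear combination of the components of $\sigma$. ∎

## 4 Converse Turnpike Results

An input-state turnpike only forces the input to be unsaturated on a large measurable set, which need not contain an interval. We therefore need the Goh condition almost everywhere on such a set. Pointwise Goh conditions were obtained in [10]. Here we need a single multiplier for a problem with fixed endpoints, so we give a direct proof by the cone-of-variations method of [15].

**Lemma 5 (Unsaturated times lie on Goh arcs).** Let an optimal arc on $[a,b]$ satisfy the hypothesis of Lemma 3 with small $\rho$, and let $\mathcal I=\{t:v(t)\in\operatorname{int}\mathcal V\}$. Then the arc has a multiplier with $\lambda_0=1$ such that $(x(t),p(t))\in\mathcal N$ for a.e. $t\in\mathcal I$.

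*Proof.* Adjoin the accumulated cost to the state. The extended state obeys $\dot\chi=\sum_{l=0}^kv_l\tilde f_l$, where $\tilde f_l=(\ell_l,f_l)$ and $v_0\equiv1$. Let $\Phi(t)$ be the transition matrix of its variational equation from $t$ to $b$. Let $\mathcal I'$ be the set of Lebesgue points of $v$ in $\mathcal I\cap(a,b)$. It has full measure in $\mathcal I$. Its points are density points of $\mathcal I$, so none is isolated.

*Step 1: bracket variations.* Fix $t_0\in\mathcal I'$ and distinct $i,j\in\{1,\dots,k\}$. Define $\zeta:[0,1]\to\mathbb R^k$ by
$$
\zeta_i(s)=\alpha(\cos2\pi s-\cos4\pi s),\qquad\zeta_j(s)=\alpha\sin2\pi s,
$$
with all other components zero. Then $\zeta(0)=\zeta(1)=0$, $\int\zeta=0$, and $\int\zeta_i\zeta_j'=\pi\alpha^2$.

On $[t_0,t_0+\theta]$, replace $v$ by its mean over this interval plus $\zeta'((t-t_0)/\theta)$. For a fixed small $\alpha>0$ and all small $\theta$, the new input lies in $\mathcal V$. Consider the expansion
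$$
\chi(t_0+\theta)=\chi(t_0)+\sum_l\tilde f_l\int v_l\,dt+\sum_{l,m}D\tilde f_m\tilde f_l\iint_{s<t}v_l(s)v_m(t)\,ds\,dt+O(\theta^3).
$$
The replacement leaves the single integrals unchanged. Since $t_0$ is a Lebesgue point, it changes the double integrals by $\theta^2\int\zeta_l\zeta_m'+o(\theta^2)$, where $\zeta_0=0$. With $\mu=\pi\alpha^2\theta^2$, the endpoint $\chi(b)$ therefore moves by
$$
\mu\,\Phi(t_0)[\tilde f_i,\tilde f_j](x(t_0))+o(\mu).
$$
Exchanging $i$ and $j$ gives the opposite sign.

*Step 2: separation.* Let $\mathcal C$ be the convex cone generated by

- the vectors $\Phi(t_0)[\tilde f_i,\tilde f_j](x(t_0))$ from Step 1,
- the vectors $\int_a^b\Phi\sum_{l\ge1}(v_l'-v_l)\tilde f_l\,dt$, for measurable $v':[a,b]\to\mathcal V$,
- the cost direction $(1,0)$.

Suppose that $\mathcal C=\mathbb R^{n+1}$. Then finitely many generators $w_1,\dots,w_N$ span $\mathbb R^{n+1}$ positively. This property is open, so we may take the times of the bracket generators to be distinct.

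For small $\mu\in\mathbb R^N_+$, first apply the bracket variations. Then take the convex combination with the chosen inputs $v'$, using the corresponding weights $\mu_l$. Finally add the corresponding multiple of $(1,0)$ to the endpoint. The varied inputs converge to $v$ in $L^1$, so their transition matrices converge to $\Phi$. We obtain a continuous map
$$
\mu\mapsto\chi(b)+\sum_l\mu_lw_l+o(|\mu|).
$$
By Brouwer's fixed point theorem, its image contains a neighborhood of $\chi(b)$. This yields an admissible pair with the same endpoints and a smaller cost, which is impossible.

Hence some $\lambda\ne0$ is nonnegative on $\mathcal C$. The last two kinds of generators show that $(\lambda_0,p(t))=\Phi(t)^\top\lambda$ is a multiplier. By Lemma 3 we may take $\lambda_0=1$. The bracket generators then give $\Omega(\omega(t))=0$ on $\mathcal I'$, where $\omega=(x,p)$.

*Step 3: differentiation.* The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Almost everywhere on $\mathcal I$ we have $\sigma=0$ and $\Omega=0$. Hence $\eta=\dot\sigma-\Omega v=0$ there, and then $\dot\eta=0$. This means that $v=v^s(\omega)$ and $\dot\omega=Z(\omega)$ almost everywhere on $\mathcal I$.

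Consequently, if a smooth function of $\omega$ vanishes almost everywhere on $\mathcal I$, so does its derivative along $Z$. Induction completes the proof. ∎

Extremals are not determined by their initial values, so touching a Goh arc does not force an extremal to follow it. The next lemma shows that an extremal can only depart at full speed and along the input directions. It rests on a differential inequality of the kind used in energy methods for free boundaries [16].

**Lemma 6 (Departure from Goh arcs).** Let $\rho$ be small, and let $\omega=(x,p)$ be an extremal in $\mathcal B_\rho$ on an interval $[a,b]$ of any length. Suppose that $\omega(t_1)\in\mathcal N$ for some $t_1$. Then the Goh arc with $\hat\omega(t_1)=\omega(t_1)$ exists on $[a,b]$ and stays in $\mathcal B_{2\rho}$. Moreover, for each $t\in[a,b]$ there is $\xi\in\mathbb R^k$ with
$$
|\xi|\le C\rho,\qquad|x(t)-\iota(\hat\omega(t),\xi)|\le C|\xi|^2. \tag{12}
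$$

*Proof.* We treat $t\ge t_1$. The case $t\le t_1$ follows by reversing the signs of time, of the dynamics and of the adjoint.

Let $[t_1,t_2]$ be the maximal interval on which $\omega=\hat\omega$. There (12) holds with $\xi=0$, so assume $t_2<b$. Since $|Z(\omega)|\le C|\omega|$, the Goh arc stays in $\mathcal B_{2\rho}$ up to the time $t_2+\theta_0$, for a small $\theta_0>0$ independent of $\rho$. We work on $[t_2,\min(b,t_2+\theta_0)]$.

Use the coordinates of Lemma 4 and put $q=L^\top(p-\nabla_x\psi)$. We have only changed state coordinates and added a total derivative and a function of time to the cost. Hence $(y,q)$ is an extremal of $\hat H=\hat\ell+q\cdot g$, with $y(t_2)=q(t_2)=0$. Define
$$
\theta=t-t_2,\qquad E(t)=\int_{t_2}^t|y|^2ds,\qquad m(t)=\min_{v\in\mathcal V}\hat H(t,y(t),q(t),v).
$$

*Step 1: bounds in terms of $E$.* By (9), $|\dot q|\le C(|y|+|q|)$ and $|\Pi\dot y|\le C|y|$. The inequalities of Gronwall and Cauchy–Schwarz give
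$$
|q|+|\Pi y|\le C\sqrt{\theta E},\qquad\int_{t_2}^t|q||y|\,ds\le C\theta E. \tag{13}
$$
Testing the minimum with $v=\hat v-rB^\top q/|B^\top q|$ gives
$$
|B^\top q|\le C\big(|m|+|y|^2+|q||y|\big). \tag{14}
$$
The minimized Hamiltonian $m$ is Lipschitz, with $m(t_2)=0$ and $\dot m=\partial_t\hat H$ almost everywhere. Since $\partial_tg=-B\dot{\hat v}+O(|y|)$, (9) and (14) yield
$$
|\dot m|\le C\big(|m|+|y|^2+|q||y|\big).
$$
Thus $|m|\le CE$, by Gronwall's inequality and (13).

*Step 2: a differential inequality.* Using $q\cdot g=m-\hat\ell$ and (9), we find
$$
\frac d{dt}(-q\cdot y)=y\cdot\nabla_y\hat\ell+q\cdot(D_yg)y+\hat\ell-m\ \ge\ \tfrac c2|y|^2-C|q||y|-CE .
$$
Integration gives $-q\cdot y\ge(\tfrac c2-C\theta)E$. On the other hand, split $y=BB^+y+\Pi y$. Then (13) and (14) give
$$
|q\cdot y|\le C\theta E+C|y|\big(E+|y|^2+|y|\sqrt E\big).
$$
Recall that $\theta\le\theta_0$ and $|y|\le C\rho$. For small $\theta_0$ and $\rho$, the terms containing $E$ can be absorbed, the last one by Young's inequality. We obtain
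$$
E\le C|y|^3=C\dot E^{3/2}. \tag{15}
$$

*Step 3: conclusion.* For $t>t_2$ we have $E(t)>0$. Otherwise $y=q=0$ on $[t_2,t]$, contrary to the choice of $t_2$. Hence (15) gives $\frac d{dt}E^{1/3}\ge1/C$, and so
$$
\theta\le CE^{1/3}\le C|y|\le C\rho .
$$
For small $\rho$ this forces $b<t_2+\theta_0$, so the estimates hold up to $b$. Inserting them in (13) yields $|\Pi y|\le C|y|^2$.

Put $\xi=B^+y$. Then $|\xi|\le C\rho$, $|y|\le C|\xi|$, and $x-\hat x=G(\hat x)\xi+L\Pi y$. This proves (12). ∎

**Theorem 3 (Input-state turnpike ⇒ Goh condition).** Suppose that Stmt. 1 fails. Then, for every $T\ge2$, there are states $x_0,x_T$ arbitrarily close to $0$ such that optimal arcs on $[0,T]$ between them exist, and each of them is saturated almost everywhere. In particular, Stmt. 3 fails.

*Proof.* Fix $T$ and a small $\rho$, depending on $T$. Take $\omega\in\Sigma$ with $\Omega(\omega)\ne0$, as close to $0$ as needed, and put $(x_0,x_T)=\Psi_T(\omega,0,0)$. By Lemma 2 and (5), optimal arcs exist and satisfy $\int\ell\,dt\le C_T|\omega|^2$. Thus they belong to any prescribed $\mathcal A_K$, and Lemma 3 applies with the radius $\rho$.

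Suppose that one of them is unsaturated on a set of positive measure. Lemmas 5 and 6 give $\hat\omega\in\mathcal N$ and $\xi,\xi'$, all of size $O(\rho)$, with
$$
|\Psi_T(\omega,0,0)-\Psi_T(\hat\omega,\xi,\xi')|\le C\big(|\xi|^2+|\xi'|^2\big).
$$
By Lemma 1,
$$
|\omega-\hat\omega|+|\xi|+|\xi'|\le C_T\,\rho\,\big(|\xi|+|\xi'|\big).
$$
For $C_T\rho<1$ this gives $\omega=\hat\omega\in\mathcal N$, which contradicts $\Omega(\omega)\ne0$. ∎

We now return to the free-endpoint problem. By Lemma 1, every small initial state can be written uniquely as $x_0=\iota(\omega,\xi)$ with small $\omega\in W^s$ and $\xi\in\mathbb R^k$.

**Theorem 4 (Persistent saturation in $\mathcal{OCP}_T(x_0)$).** There are constants $C_*,\tau,\gamma,c_*>0$ with the following property. Let $x_0=\iota(\omega,\xi)$ be sufficiently small, with $\omega\in W^s$ and
$$
|\Omega(\omega)|>C_*|\xi|^2. \tag{16}
$$
Then, for all $T$ larger than some $T(x_0)$, every optimal input of $\mathcal{OCP}_T(x_0)$

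1. is saturated for a.e. $t\in[0,T-\tau]$, and
2. has total variation at least $c_*e^{\gamma T/2}$ on $[T/2,T/2+1]$.

In particular, Stmt. 4 implies that $\Omega=0$ on $W^s$ near $0$.

*Proof.* *Part 1.* Fix $\rho$ so small that Lemmas 5 and 6 apply and that every forward orbit of $Y$ in $\mathcal B_{2\rho}$ lies in $W^s$. By (7), we can fix $\tau$ so that Lemma 3 applies on $[0,T-\tau]$ for all small $x_0$ and all $T\ge2\tau$.

Suppose that the claim fails along horizons $T_j\to\infty$. Lemmas 5 and 6 give points $\hat\omega_j\in\mathcal N$ whose orbits stay in $\mathcal B_{2\rho}$ on $[0,T_j-\tau]$. They also give vectors $\xi_j$ with
$$
|\xi_j|\le C\rho,\qquad|x_0-\iota(\hat\omega_j,\xi_j)|\le C|\xi_j|^2 .
$$
Let $(\hat\omega,\hat\xi)$ be a limit point. The forward orbit of $\hat\omega$ stays in $\mathcal B_{2\rho}$, so $\hat\omega\in\mathcal N\cap W^s$. By Lemma 1,
$$
|\omega-\hat\omega|+|\xi-\hat\xi|\le C|\hat\xi|^2 .
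$$
For small $\rho$ this implies $|\hat\xi|\le2|\xi|$. Since $\Omega(\hat\omega)=0$, we obtain $|\Omega(\omega)|\le C|\omega-\hat\omega|\le C|\xi|^2$. Taking this last constant as $C_*$ contradicts (16).

*Part 2.* By Thm. 1, $|x|\le\varepsilon:=Ce^{-\gamma T/2}$ on $[T/2,T/2+1]$. Integrating $\dot x=Bv+O(|x|)$ gives $|\int_Jv\,dt|\le C_1\varepsilon$ for every subinterval $J$.

By Part 1, $|v|\ge2r$ almost everywhere on this interval. If the variation of $v$ on $J$ is at most $r$, then $|\int_Jv\,dt|\ge r|J|$. Hence every subinterval of length $2C_1\varepsilon/r$ contributes more than $r$ to the variation. Summing over disjoint subintervals proves Part 2.

The final assertion follows by taking $\xi=0$. ∎

**Corollary 2 (Generic failure).**

1. Suppose that $D\Omega(0)$ does not vanish on the tangent space $T_0W^s$. Then Stmts. 1–4 fail, and the conclusions of Thm. 4 hold for an open set of initial states that has Lebesgue density one at $0$.
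2. Let $2\le k\le n-1$. Extend the coordinate $v_1$ to an affine function on $\mathcal U$, and consider the costs $F+\tfrac12v_1(u)\,x^\top\Delta x$ with symmetric $\Delta$. For all small $\Delta$, Ass. 1–3 remain valid. The hypothesis of Part 1 holds for all small $\Delta$ outside an affine hyperplane.

*Proof.* Condition (16) is open. Under the hypothesis of Part 1, some entry of $\Omega|_{W^s}$ has a nonzero linear part. Within a ball of radius $\rho$, the points violating (16) thus lie in a slab of width $O(\rho^2)$. This proves Part 1.

For small $\Delta$, (1) persists with the same $S$ and with $c/2$ in place of $c$. The objects $\mathcal U_0$, $A$, $B$ and $Q_0$ do not change. By (3) and (4), neither does $T_0W^s$.

Since $k<n$, we can fix a nonzero $(x,p)\in T_0W^s$, and $x\neq0$ by Lemma 1. By (3), the perturbation changes the linear part of $\{h_1,h_2\}$ at $(x,p)$ by $-b_2^\top\Delta x$. This is a nonzero linear function of $\Delta$, which proves Part 2. ∎

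**Remark 1 (The two dissipativity notions of [1] differ).** In the situation of Cor. 2, $\mathcal{OCP}_T(x_0)$ is strictly dissipative with respect to the steady state. It is not strictly dissipative with respect to the pair $\bar z$ with any bounded storage function, even along optimal solutions only. Such an inequality would bound $\int_0^T\alpha(|(x,u)-\bar z|)\,dt$ uniformly in $T$ for some $\alpha$ of class $\mathcal K$, contrary to Thm. 4.

**Theorem 5 (Exact turnpike ⇔ $k=n$).** If $k=n$, then every family $\mathcal A_K$ has an exact input-state turnpike. If $k<n$, then the solutions of $\mathcal{OCP}_T(x_0)$, $x_0\in\mathcal X_0$, do not even have an exact state turnpike.

*Proof.* If $k=n$, the only Goh arc is $\hat\omega\equiv0$. The claim then follows from Cor. 1 and Thm. 2.

Let $k<n$. Choose $\rho$ and $\tau$ as in the proof of Thm. 4, and let $x_0$ be small and $T\ge2\tau$. Suppose that an optimal solution has $x(t)=0$ on a subset of $[0,T-\tau]$ of positive measure. Almost everywhere on this subset, $\dot x=0$ and hence $v=0$. Therefore $B^\top p=0$ and $\dot p=-A^\top p$ there.

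Repeated differentiation gives $B^\top(A^\top)^jp=0$ almost everywhere on the subset, for all $j$. By controllability, $(x,p)=0$ at some time. Lemma 6 with $\hat\omega\equiv0$ then gives $|x_0-B\xi|\le C|\xi|^2$ with $|\xi|\le C\rho$. It follows that
$$
|\Pi x_0|\le C|x_0|^2 .
$$
This inequality fails for small nonzero $x_0\perp\operatorname{im}B$. For such $x_0$ and every $T\ge2\tau$, we thus have $x(t)\ne0$ for a.e. $t\in[0,T-\tau]$. ∎

The first half of Thm. 5 is close to the exactness criterion of [5]. The second half shows that, under Ass. 1–3, no other exact turnpikes occur.

## 5 Examples: Bilinear Tracking and the Chemical Reactor

Consider the tracking problem
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1(1+\kappa u_2),\qquad F=\tfrac12|x|^2,
$$
with $\mathcal X=[-1,1]^3$, $\mathcal U=[-1,1]^2$ and a small ball $\mathcal X_0$. Ass. 1–3 hold with $\bar z=0$, $S=0$, $n=3$ and $k=2$. We have
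$$
h_0=\tfrac12|x|^2+p_3x_1,\qquad h_1=p_1,\qquad h_2=p_2+\kappa p_3x_1,
$$
and therefore
$$
\eta_1=-(x_1+p_3),\qquad\eta_2=-(x_2+\kappa x_1x_3),\qquad\{h_1,h_2\}=\kappa p_3 .
$$
In the coordinates $(x_3,p_3)$ on $\Sigma$, the linearized flow is $\dot x_3=-p_3$, $\dot p_3=-x_3$. Its stable line is $p_3=x_3$.

For $\kappa=0$, Thm. 2 gives an exponential input-state turnpike. For every $\kappa\ne0$, however small, Cor. 2 applies. The state still has an exponential turnpike at $0$, and $\bar u=0$ is the only input that holds it there. Yet, for initial states satisfying (16) and all large $T$, every optimal input obeys
$$
\max\{|u_1(t)|,|u_2(t)|\}=1\qquad\text{for a.e. }t\in[0,T-\tau].
$$
The linear-quadratic approximation at $\bar z$ does not depend on $\kappa$, so it cannot detect this behavior. Informally, an oscillation of $x_1$ that is correlated with $u_2$ produces a drift in $x_3$ that is linear in its amplitude, at a cost that is only quadratic.

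The reactor of [1] has $n=3$ and input-affine dynamics and cost. For its polynomial approximation, [1] reports a numerical certificate of (1). The steady input $\bar u=(35,\,142.76)$ lies in the relative interior of an edge of $\mathcal U=[3,35]\times[0,200]$. If Ass. 2 and 3 hold as well, which we have not checked numerically, then $k=1$. In that case Cor. 1 and Thm. 5 show that the reactor has an exponential input-state turnpike, and that this turnpike is not exact.

## 6 Summary and Conclusions

Under Ass. 1–3, the state always has an exponential turnpike. The behavior of the inputs depends on the number $k$ of free inputs:

| Free inputs | Input-state turnpike of $\mathcal A_K$ | Exact turnpike |
|---|---|---|
| $k=1<n$ | always, and exponential | never |
| $2\le k\le n-1$ | if and only if $\Omega=0$ on $\Sigma$ near $0$; generically absent | never |
| $k=n$ | always | always |

The equivalence in the middle row concerns turnpikes that are uniform in the boundary conditions. For the free-endpoint problem alone, vanishing of $\Omega$ on $\Sigma$ is sufficient and vanishing on $W^s$ is necessary. We have not decided the nongeneric case between these two conditions.

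In the generic middle case, the optimal inputs oscillate ever faster as the state approaches its turnpike. Their total variation on a unit interval in the middle of the horizon grows at least exponentially with $T$, although the problem has a smooth certificate of strict dissipativity in the state.

## References

[1] T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin. On turnpike and dissipativity properties of continuous-time optimal control problems. *Automatica* 81, 2017. arXiv:1509.07315.

[2] T. Faulwasser, L. Grüne. Turnpike properties in optimal control: an overview of discrete-time and continuous-time results. arXiv:2011.13670.

[3] E. Trélat, E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.

[4] E. Trélat, E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258, 2015.

[5] T. Faulwasser, D. Bonvin. Exact turnpike properties and economic NMPC. *European J. Control* 35, 2017.

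[6] J.-B. Caillau, W. Djema, J.-L. Gouzé, S. Maslovskaya, J.-B. Pomet. Turnpike property in optimal microbial metabolite production. *J. Optim. Theory Appl.*, 2022.

[7] M. Fliess, C. Lobry, E. Trélat. A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems. arXiv:2604.05511.

[8] T. Faulwasser, B. Maschke, F. Philipp, M. Schaller, K. Worthmann. Optimal control of port-Hamiltonian descriptor systems with minimal energy supply. arXiv:2106.06571.

[9] B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control* 4, 1966.

[10] H. Frankowska, D. Tonon. Pointwise second-order necessary optimality conditions for the Mayer problem with control constraints. *SIAM J. Control Optim.* 51, 2013.

[11] Y. Chitour, F. Jean, E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47, 2008.

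[12] T. Damm, L. Grüne, M. Stieler, K. Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM J. Control Optim.* 52, 2014.

[13] T. Faulwasser, L. Grüne, J.-P. Humaloja, M. Schaller. The interval turnpike property for adjoints. *Pure Appl. Funct. Anal.* 7, 2022.

[14] D. J. Bell, D. H. Jacobson. *Singular Optimal Control Problems*. Academic Press, 1975.

[15] A. J. Krener. The high order maximal principle and its application to singular extremals. *SIAM J. Control Optim.* 15, 1977.

[16] S. N. Antontsev, J. I. Díaz, S. Shmarev. *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.
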